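\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\smin}{\mathrm{s}_{\min}}
\newcommand{\smax}{\mathrm{s}_{\max}}

\title{From Smoothing to Saddles: Low-Rank Batch Gradients\\ Make Muon Learn Sequentially}
\author{Claude}
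\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From a small initialization, gradient flow learns the singular modes of a linear network one after another, with long plateaus in between. Full-batch Muon has no such plateaus. Jacobs and Burkholz recently showed that large diagonal Gaussian noise makes Muon favor strong modes again, but in their flow every mode still starts to grow immediately. Where do the delays of small-batch Muon come from? We show that the low rank of the sampled gradient produces them. We analyze a two-layer linear network trained with the exact matrix sign of sampled mini-batch gradients. For Gaussian inputs and large label noise, we determine the learning times for every batch size $B$ and every target spectrum. The modes above a threshold are learned in parallel, in a time that stays bounded as the initialization scale $\alpha$ vanishes. These always include the first $B+1$ nonzero modes, and this count is sharp. The modes below the threshold are learned in order, after plateaus whose lengths are explicit multiples of $\log(1/\alpha)$. The limiting flow follows the same schedule from tied initializations that are not aligned with the target. For single-sample batches of hypercube inputs, we prove sequential learning without any label noise.
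\end{abstract}

\section{Introduction}

A network that acquires its features one at a time passes through simple predictors before it reaches complex ones. For gradient flow on two-layer linear networks this picture is precise. From an initialization of scale $\alpha$, a mode of strength $\lambda$ appears at a time proportional to $\lambda^{-1}\log(1/\alpha)$, and between these times the trajectory rests near a saddle \citep{saxe,gidel}. Muon \citep{jordan} replaces the gradient of each layer by its matrix sign. With full batches this removes the plateaus \citep{dragutinovic,rhee}.

\citet{jb} observed that delays return when Muon is run on single samples. Their main theorem models batch noise by an independent Gaussian perturbation of each mode. For large noise it yields the flow $\dot\theta_i=\sqrt{\theta_i}(\lambda_i-\theta_i)$ for the singular values of the network. Stronger modes are faster in this flow, but all learning times stay bounded as $\alpha\to0$, so the trajectory does not rest at intermediate saddles. The authors point out that the delays of their experiment are missing from the flow. They suggest the low rank of mini-batch gradients as a possible cause.

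In this work, we prove that low rank does produce delays, and we compute them. We keep the large-noise regime of their theorem and replace the diagonal noise model by the gradient of a sampled batch with noisy labels. This gradient has rank at most $B$, so the matrix sign can amplify at most $B$ directions per step, and the modes compete for them. Once $B+1$ modes are large, a small mode receives an expected update proportional to its own size, as it would under gradient flow. The result is a parallel phase followed by saddle-to-saddle dynamics (Table~\ref{tab:compare}).

\begin{table}[ht]
\centering
\caption{Growth of a small mode and its learning time as $\alpha\to0$, at depth two. The last row concerns modes below the threshold $\lambda_*$ of Lemma~\ref{lem:threshold}, after the parallel phase.}
\label{tab:compare}
\medskip
\begin{tabular}{lcc}
\toprule
Dynamics & $\dot\theta_j$ proportional to & Learning time\\
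\midrule
Gradient flow & $\lambda_j\theta_j$ & $\lambda_j^{-1}\log(1/\alpha)$\\
Full-batch Muon & $\sqrt{\theta_j}$ & bounded\\
Muon with diagonal noise \citep{jb} & $\lambda_j\sqrt{\theta_j}$ & bounded\\
Muon with sampled batches (Theorem~\ref{thm:main}) & $\lambda_j\theta_j$ & $T_j\log(1/\alpha)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Saddle-to-saddle dynamics for mini-batch Muon.} Theorem~\ref{thm:flow} gives the expected flow for every batch size. Our main result, Theorem~\ref{thm:main}, gives its learning times with sharp constants. The noise level it requires does not depend on $\alpha$.
\item \textbf{A batch-size threshold.} Lemma~\ref{lem:threshold} and Corollary~\ref{cor:batch} identify the modes that are learned in parallel. For $B=1$ the threshold has a closed form.
\item \textbf{Beyond alignment and large noise.} Theorem~\ref{thm:unaligned} removes singular-vector alignment for the limiting flow with tied initial factors. Theorem~\ref{thm:noiseless} removes the label noise for $B=1$ and a class of inputs that includes the hypercube.
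\end{itemize}

\section{Related Work}

\paragraph{Sequential feature learning.}
For gradient descent, limits in the time scale $\log(1/\alpha)$ are known for linear networks \citep{gidel} and for diagonal networks \citep{berthier,pesme}. Our treatment of the plateaus uses the same rescaling. Deterministic analyses of Muon find uniform growth of the modes and bounded escape times \citep{dragutinovic,rhee,kang,sabanayagam}. \citet{rhee} also report experiments in which mini-batch noise holds back weak modes. The closest work is \citet{jb}, whose main theorem we recall below. We know of no earlier proof that Muon has plateaus whose length diverges as $\alpha\to0$.

\paragraph{Stochastic gradients and the matrix sign.}
For a single matrix with large isotropic noise, the expected matrix sign is to first order a multiple of the gradient \citep{chen,xie}. Our expansion in Theorem~\ref{thm:flow}(i) rests on rotational symmetry, as does that of \citet{chen}. \citet{paquette} study one-layer matrix least squares in high dimension. They find that, for quickly decaying data covariance, Muon without momentum whitens about $B$ leading directions and acts like SGD on the others. Lemma~\ref{lem:rates} is a fixed-dimensional counterpart of this dichotomy. In our setting the data are isotropic. The anisotropy comes from the other layer, changes during training, and is unbounded as $\alpha\to0$.

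\paragraph{Tools.}
We use relative entropy as a Lyapunov function, as is standard for replicator equations \citep{hofbauer}. The monotone quantities in the proof of Theorem~\ref{thm:unaligned} are modeled on the sorting flow of \citet{brockett}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Matrix factorization.}
We train $U,V\in\R^{d\times d}$ toward a target with singular value decomposition $P\Lambda Q^\top$. Its singular values are $\lambda_1\ge\dots\ge\lambda_r>0$ and $\lambda_i=0$ for $i>r$. We work in the singular bases, that is, with $P^\top U$ and $VQ$ in place of $U$ and $V$. Put $E=\Lambda-UV$ and $\Loss=\frac12\|E\|_F^2$. The initialization is
\begin{equation}\label{eq:init}
U_0=\sqrt\alpha\,A,\qquad V_0=\sqrt\alpha\,A^\top,
\end{equation}
with $A$ fixed and invertible. It is \emph{aligned and balanced} if $A$ is positive diagonal. When $U=\diag(u)$ and $V=\diag(v)$, we write $\theta_i=u_iv_i$ and $e_i=\lambda_i-\theta_i$. For $j\le r$ and $a\in(0,1)$, let $t_j(a)$ be the first time at which $\theta_j=a\lambda_j$.

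\begin{theorem}[Theorem 4.2 in \citealp{jb}]\label{thm:jb}
Assume whitened data and an aligned and balanced initialization. Add independent $N(0,\sigma^2\Loss)$ noise to each mode of the gradient with respect to $UV$. To leading order as $\sigma\to\infty$, and after a time change, the expected Muon dynamics are $\dot\theta_i=\sqrt{\theta_i}(\lambda_i-\theta_i)$.
\end{theorem}

In this flow $t_j(a)\to2\lambda_j^{-1/2}\operatorname{artanh}\sqrt a$ as $\alpha\to0$. The learning times are also bounded in its depth-$L$ version, $\dot\theta_i=\theta_i^{1-1/L}(\lambda_i-\theta_i)$.

\paragraph{Batch noise.}
At each step we draw independent $X,Z\in\R^{d\times B}$ with standard Gaussian entries. The inputs are the columns of $X$ and the labels are the columns of $\Lambda X+sZ$. We allow either noise level
\[
s=\sigma\qquad\text{or}\qquad s=\sigma\sqrt{\Loss}.
\]
The first is ordinary label noise. The second has the loss dependence of Theorem~\ref{thm:jb}. With the residuals $R=EX+sZ$, the batch gradient of the square loss with respect to $UV$ is $-RX^\top/B$. It is unbiased, is shared by both layers, and has rank at most $B$.

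\paragraph{Steepest descent.}
Negative powers of a positive semidefinite matrix are taken on its range. The matrix sign is $\Sign(Y)=(YY^\top)^{-1/2}Y$. Muon without momentum is steepest descent in the spectral norm:
\begin{equation}\label{eq:muon}
U\leftarrow U+\eta\Sign(RX^\top V^\top),\qquad V\leftarrow V+\eta\Sign(U^\top RX^\top).
\end{equation}
Its \emph{expected flow} is
\begin{equation}\label{eq:flow}
\frac{dU}{d\tau}=\E\Sign(RX^\top V^\top),\qquad \frac{dV}{d\tau}=\E\Sign(U^\top RX^\top).
\end{equation}
The iterates converge to this flow as $\eta\to0$ (Lemma~\ref{lem:discrete}). Following \citet{jb}, we use the clock $dt=d\tau/s$, and a dot denotes $d/dt$.

\section{Spectral Dynamics}\label{sec:main}

We first express the expected update through one concave function of the singular values. Maximizing this function then selects the modes that are learned in parallel. Finally, we compute when the other modes appear.

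\paragraph{Mini-batch dynamics.}
Write $D_\theta=\diag(\theta)$ and $G=ZX^\top$. Squares of vectors are taken entrywise.

\begin{definition}[Batch potential and growth rates]
For $\theta\in[0,\infty)^d$ and positive definite $W$, let
\[
\Phi(\theta)=\frac4d\,\E\tr(GD_\theta G^\top)^{1/2},\qquad k_i=\partial_i\Phi,\qquad
K(W)=\frac2d\,\E\big[G^\top(GWG^\top)^{-1/2}G\big].
\]
Derivatives on the boundary are one-sided. If $\theta$ has more than $B$ positive coordinates, let
\[
k_0(\theta)=\frac2d\,\E\tr\big[Z^\top(GD_\theta G^\top)^{-1/2}Z\big].
\]
\end{definition}

\begin{theorem}[Mini-batch spectral flow]\label{thm:flow}
Let $s>0$ and $\epsilon=\|E\|_F/s\le1/4$. The following hold with constants that depend only on $d$ and $B$.
\begin{enumerate}
\item[(i)] At invertible $U,V$, the vector field of \eqref{eq:flow} in the clock $t$ differs by $O(\epsilon^2\|E\|_F)$ from that of
\begin{equation}\label{eq:limit}
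\dot U=\tfrac12E\,K(V^\top V)V^\top,\qquad \dot V=\tfrac12U^\top K(UU^\top)E.
\end{equation}
\item[(ii)] At positive diagonal $U,V$, the vector field of \eqref{eq:flow} is diagonal, and
\[
\dot u_i=\tfrac12e_iv_ik_i(v^2)\big(1+O(\epsilon^2)\big),\qquad
\dot v_i=\tfrac12e_iu_ik_i(u^2)\big(1+O(\epsilon^2)\big).
\]
\end{enumerate}
\end{theorem}
\noindent Proof. See Appendix~\ref{app:flow}. $\square$

\medskip
For $u=v$, the leading-order dynamics are therefore
\begin{equation}\label{eq:modes}
\dot\theta_i=\theta_i\,k_i(\theta)\,(\lambda_i-\theta_i).
\end{equation}
Gradient flow has this form with the potential $\sum_i\theta_i$, and Theorem~\ref{thm:jb} has it with $2\sum_i\sqrt{\theta_i}$. The error in (ii) is relative and uniform in $u$ and $v$. This lets us follow arbitrarily small modes at a fixed noise level.

\begin{lemma}[Growth rates]\label{lem:rates}
The potential $\Phi$ is continuous, symmetric, strictly concave and homogeneous of degree $1/2$. Moreover:
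\begin{enumerate}
\item[(a)] On $(0,\infty)^d$, each $k_i$ is continuous, homogeneous of degree $-1/2$, and nonincreasing in every coordinate. If $\theta_i\ge\theta_j$, then $k_i\le k_j$. For constants $c,C>0$ depending on $d$ and $B$,
\[
c\|\theta\|_\infty^{-1/2}\le k_i(\theta)\le C\theta_i^{-1/2}.
\]
\item[(b)] If $\theta$ has at most $B$ positive coordinates and $\theta_i=0$, then $k_i(\theta)=\infty$.
\item[(c)] On the set of $\theta$ with more than $B$ positive coordinates, $k_1,\dots,k_d$ are finite and continuous. There $k_i=k_0$ if $\theta_i=0$, and $k_i<k_0<\infty$ if $\theta_i>0$. In addition,
\begin{equation}\label{eq:sumrule}
1\le\sum_{i=1}^d\Big(1-\frac{k_i(\theta)}{k_0(\theta)}\Big)\le B.
\end{equation}
\end{enumerate}
\end{lemma}
\noindent Proof. See Appendix~\ref{app:rates}. $\square$

\medskip
Parts (b) and (c) contain the mechanism. With at most $B$ large modes, the relative growth rate of a vanishing mode diverges. With $B+1$ large modes it is finite, so the mode needs a logarithmically long time to emerge.

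\paragraph{The parallel modes.}
Let $\theta^*$ be the unique maximizer of $\Phi$ on the simplex
\[
\Delta=\Big\{\theta\ge0:\ \sum_{i\le r}\theta_i/\lambda_i=1,\ \ \theta_i=0\text{ for }i>r\Big\},
\]
and put $\Phi_*=\Phi(\theta^*)$. The proof of Theorem~\ref{thm:main} shows that \eqref{eq:modes} leaves the origin in the direction $\theta^*$.

\begin{lemma}[Threshold]\label{lem:threshold}
The support of $\theta^*$ is $\{1,\dots,m\}$ for some $m\ge\min(r,B+1)$. If $r>B$, define $\lambda_*=\Phi_*/(2k_0(\theta^*))$. Then $m=\#\{i:\lambda_i>\lambda_*\}$ and
\begin{equation}\label{eq:water}
1\le\sum_{i\le r}\Big(1-\frac{\lambda_*}{\lambda_i}\Big)_+\le B.
\end{equation}
\end{lemma}
\begin{proof}
Let $i\le r$ and let $\mathbf e_i$ be the $i$-th basis vector. By homogeneity and maximality,
\[
\Phi(\theta^*+b\,\mathbf e_i)\le\Phi_*\sqrt{1+b/\lambda_i}\qquad\text{for }b\ge-\theta_i^*,
\]
with equality at $b=0$. Hence $\lambda_ik_i(\theta^*)\le\Phi_*/2$, with equality if $\theta_i^*>0$. By Lemma~\ref{lem:rates}(b), the support is all of $\{1,\dots,r\}$ or has more than $B$ elements. This settles the case $r\le B$.

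If $r>B$, Lemma~\ref{lem:rates}(c) applies at $\theta^*$. On the support, $\lambda_*/\lambda_i=k_i/k_0<1$. Off the support, $k_i=k_0$ and so $\lambda_i\le\lambda_*$. Substituting into \eqref{eq:sumrule} gives \eqref{eq:water}.
\end{proof}

\paragraph{Recovering saddle-to-saddle dynamics.}
Suppose $m<r$. For $m\le j<r$, put $\lambda^{(j)}=(\lambda_1,\dots,\lambda_j,0,\dots,0)$ and $\kappa_j=k_0(\lambda^{(j)})\in(0,\infty)$. Define $T_m=0$ and
\begin{equation}\label{eq:times}
T_{m+1}=\frac1{\kappa_m}\Big(\frac1{\lambda_{m+1}}-\frac1{\lambda_*}\Big),\qquad
T_{j+1}=T_j+\frac1{\kappa_j}\Big(\frac1{\lambda_{j+1}}-\frac1{\lambda_j}\Big)\quad(m<j<r).
\end{equation}

\begin{theorem}[Learning times of mini-batch Muon]\label{thm:main}
Fix $d$, $B$, $\Lambda$, a positive diagonal $A$, and $a\in(0,1/2)$. There is a constant $C$, and for every $\delta>0$ there are $\sigma_0,\alpha_0>0$, such that the following hold for the expected flow \eqref{eq:flow} from \eqref{eq:init} whenever $\sigma\ge\sigma_0$ and $\alpha\le\alpha_0$.

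The factors stay diagonal. For $j\le r$, the mode $\theta_j$ increases and stays below $\lambda_j$. For $j>r$, it decreases. Moreover:
\begin{enumerate}
\item[(i)] For $j\le m$, we have $t_j(1-a)\le C$.
\item[(ii)] For $m<j\le r$, we have
\[
\Big|\frac{t_j(a)}{\log(1/\alpha)}-T_j\Big|\le\delta
\qquad\text{and}\qquad t_j(1-a)-t_j(a)\le C.
\]
\end{enumerate}
\end{theorem}
\noindent\textit{Proof sketch. Monotonicity of the rates keeps the layers nearly balanced, which reduces the flow to a perturbation of \eqref{eq:modes}. Near the origin, a relative entropy drives the direction of $\theta$ to $\theta^*$. The first $m$ modes reach order one in bounded time, while a mode $j>m$ only reaches about $\alpha^{1-\lambda_j/\lambda_*}$. From then on, $\log\theta_j$ grows at rate $\lambda_j\kappa_n$ while $n$ modes are learned. Appendix~\ref{app:main} contains the full proof. $\square$}

\medskip
Thus, at time $T\log(1/\alpha)$ with $T_j<T<T_{j+1}$, the network is close to $\diag(\lambda^{(j)})$, the best rank-$j$ approximation of the target. We have $T_j>0$ exactly when $\lambda_j<\lambda_*$, and distinct singular values below $\lambda_*$ have distinct $T_j$. The plateaus are also present in the original time $\tau$, because $s/\sigma$ is bounded above and below until the last mode is learned.

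\begin{corollary}[Role of the batch size]\label{cor:batch}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] If $B\ge r-1$, then $m=r$. There are no diverging plateaus, however large the noise is.
\item[(ii)] If $B\le r-2$ and $\lambda_{B+2}<\lambda_{B+1}/(B+1)$, then $m=B+1$, and $T_j>0$ for all $B+1<j\le r$.
\item[(iii)] If $2B\le r$, every mode with $0<\lambda_j<\lambda_{2B}/2$ has $T_j>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from $m\ge\min(r,B+1)$. By \eqref{eq:water}, $\lambda_*\ge(1-B/n)\lambda_n$ for $B<n\le r$. Take $n=B+1$ for (ii) and $n=2B$ for (iii).
\end{proof}

\begin{example}[Single-sample batches]
For $B=1$, \eqref{eq:water} is an equation that determines $\lambda_*$. With independent standard Gaussian vectors $x,z\in\R^d$,
\[
\lambda_*=\max_{2\le n\le r}\frac{n-1}{\sum_{i\le n}\lambda_i^{-1}},\qquad
\kappa_j=\frac{2\,\E|z|}{d}\,\E\Big(\sum_{i\le j}\lambda_ix_i^2\Big)^{-1/2}.
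\]
\citet{jb} simulate their flow on the spectrum $(6,\,1.2,\,0.8,\,0.3,\,0.1)$. For this spectrum $\lambda_*=1$. Two modes are learned in parallel, and three plateaus follow. In units of $\log(1/\alpha)$, their lengths are $1/(4\kappa_2)$, $25/(12\kappa_3)$ and $20/(3\kappa_4)$.
\end{example}

\section{Beyond alignment and large noise}

Theorems~\ref{thm:jb} and~\ref{thm:main} both assume alignment and large noise. We now relax these assumptions one at a time.

\paragraph{Unaligned initialization.}
By Theorem~\ref{thm:flow}(i), the vector field of \eqref{eq:limit} is the large-noise limit of that of \eqref{eq:flow} whether or not the factors are aligned. It turns out that this flow aligns itself before any mode becomes visible.

\begin{theorem}[No alignment]\label{thm:unaligned}
Let $A$ be any invertible matrix, and let $\theta_1\ge\dots\ge\theta_d$ be the singular values of $UV$ under \eqref{eq:limit}, started from \eqref{eq:init}. Then conclusions (i) and (ii) of Theorem~\ref{thm:main} hold for all sufficiently small $\alpha$, with the same $m$ and $T_j$.
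\end{theorem}
\noindent Proof. See Appendix~\ref{app:unaligned}. $\square$

\medskip
For a positive semidefinite target, this covers almost every Gaussian $U_0$ with $V_0=U_0^\top$. For a general target, the tie in \eqref{eq:init} reads $V_0=U_0^\top PQ^\top$ in the original coordinates.

\paragraph{Sampling noise alone.}
Now let $B=1$ and $s=0$, and use the time $\tau$. We replace the Gaussian input by a vector $x$ whose law, in the singular basis, is invariant under sign changes of coordinates and satisfies
\begin{equation}\label{eq:flat}
0<x_i^2\le\beta x_j^2\quad\text{almost surely, for all }i,j.
\end{equation}
The whitened data set $\{\pm1\}^d$ has $\beta=1$.

\begin{theorem}[No label noise]\label{thm:noiseless}
In this setting, let $A$ be positive diagonal and suppose $0<\beta\lambda_j<\lambda_i$. There is $c>0$ with the following property. For every $a\in(0,1)$ and all small $\alpha$, the mode $\theta_i$ reaches $a\lambda_i$ in finite time under \eqref{eq:flow}, and until then $\theta_j\le C_a\alpha^{c}$, where $C_a$ does not depend on $\alpha$.
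\end{theorem}
\noindent Proof. See Appendix~\ref{app:noiseless}. $\square$

\medskip
On the hypercube, modes with distinct singular values are therefore learned strictly one at a time as $\alpha\to0$. In the flow of Theorem~\ref{thm:jb}, the value of $\theta_j$ at the corresponding moment tends to a positive constant.

\section{Discussion and conclusion}

Batch noise acts on Muon in two ways. Its variance makes the expected update proportional to the residual, as \citet{jb} showed. The low rank of the sampled gradient makes the update of a weak mode proportional to the size of that mode. The second effect creates plateaus, already at depth two, and the batch size controls how many modes escape them.

Our results concern two layers, the exact matrix sign without momentum, and the limit $\eta\to0$ taken first. The sharp times require fresh Gaussian inputs and large label noise. We have not determined the schedule for Gaussian inputs with little or no label noise, for independently initialized factors, or for deeper networks.

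\begin{thebibliography}{99}\small
\bibitem[Berthier(2023)]{berthier} R.~Berthier. Incremental learning in diagonal linear networks. \emph{JMLR}, 24, 2023.
\bibitem[Brockett(1991)]{brockett} R.~W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. \emph{Linear Algebra Appl.}, 146, 1991.
\bibitem[Chen et~al.(2026)]{chen} X.~Chen, B.~Li, L.~Wang, and P.~Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.
\bibitem[Dragutinovi\'c et~al.(2026)]{dragutinovic} S.~Dragutinovi\'c, Y.~Zhang, and R.~Ranganath. To use or not to use Muon: How simplicity bias in optimizers matters. arXiv:2603.00742, 2026.
\bibitem[Gidel et~al.(2019)]{gidel} G.~Gidel, F.~Bach, and S.~Lacoste-Julien. Implicit regularization of discrete gradient dynamics in linear neural networks. \emph{NeurIPS}, 2019.
\bibitem[Hofbauer and Sigmund(1998)]{hofbauer} J.~Hofbauer and K.~Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.
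\bibitem[Jacobs and Burkholz(2026)]{jb} T.~Jacobs and R.~Burkholz. From parallel to sequential: Small-batch noise restores simplicity bias of Muon. arXiv:2610.16868, 2026.
\bibitem[Jordan et~al.(2024)]{jordan} K.~Jordan et~al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem[Kang et~al.(2026)]{kang} C.~Kang, J.~Yun, B.~Shin, Y.~Cho, and C.~Yun. Uniform spectral growth under factor-wise gradient orthogonalization in low-rank matrix factorization. arXiv:2602.06385, 2026.
\bibitem[Kato(1976)]{kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 2nd edition, 1976.
\bibitem[Paquette et~al.(2026)]{paquette} E.~Paquette, N.~Marshall, L.~Benigni, G.~Wang, A.~Agarwala, and C.~Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.
\bibitem[Pesme and Flammarion(2023)]{pesme} S.~Pesme and N.~Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. \emph{NeurIPS}, 2023.
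\bibitem[Rhee et~al.(2026)]{rhee} M.~Rhee, J.~Simon, and D.~Karkada. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509, 2026.
\bibitem[Sabanayagam and Lucey(2026)]{sabanayagam} M.~Sabanayagam and S.~Lucey. Optimizer geometry sets the pace: Spectral learning dynamics in matrix factorization. arXiv:2610.04249, 2026.
\bibitem[Saxe et~al.(2014)]{saxe} A.~M. Saxe, J.~L. McClelland, and S.~Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. \emph{ICLR}, 2014.
\bibitem[Xie(2026)]{xie} X.~Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.
\end{thebibliography}

\appendix

\section{Growth rates}\label{app:rates}

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line and never depend on $\alpha$ or $\sigma$. We write $f\asymp g$ for $cg\le f\le Cg$, and $\smin,\smax$ for extreme singular values. We use two standard facts about positive semidefinite matrices: the square root is operator monotone, and its trace is strictly concave.

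\begin{proof}[Proof of Lemma~\ref{lem:rates}]
Continuity, symmetry and homogeneity of $\Phi$ are immediate. If $\theta\ne\theta'$, then $G(D_\theta-D_{\theta'})G^\top$ is a nonzero polynomial in $(X,Z)$, so it is nonzero almost surely. This gives strict concavity.

Let $x_i\in\R^B$ be the $i$-th row of $X$, and let $g_i=Zx_i$ be the $i$-th column of $G$. For $\theta>0$,
\begin{equation}\label{eq:ki}
k_i(\theta)=\frac2d\,\E\,g_i^\top\Big(\sum_j\theta_jg_jg_j^\top\Big)^{-1/2}g_i=K(D_\theta)_{ii}.
\end{equation}
The integrand is at most $|g_i|\theta_i^{-1/2}$, which justifies the differentiation and gives continuity. The range of the matrix in parentheses does not depend on $\theta>0$. Operator monotonicity therefore shows that $k_i$ is nonincreasing in every coordinate. Symmetry and concavity give $k_i\le k_j$ when $\theta_i\ge\theta_j$.

\emph{A two-sided estimate.} Put $\Gamma=\sum_j\theta_jx_jx_j^\top$, and let $\gamma_i$ be the smallest eigenvalue of $\Gamma_i=\Gamma-\theta_ix_ix_i^\top$. We claim that, with constants depending only on $d$ and $B$,
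\begin{equation}\label{eq:twosided}
k_i(\theta)\asymp\E(\theta_i+\gamma_i)^{-1/2},\qquad\text{and}\qquad
\E|\Gamma^{-1/2}x_i|\le Ck_i(\theta)\ \text{ if }B<d.
\end{equation}
For positive definite $Y$ and $N$, the positive definite solution of $MYM=N$ is $M=Y^{-1/2}(Y^{1/2}NY^{1/2})^{1/2}Y^{-1/2}$. Hence
\begin{equation}\label{eq:sandwich}
\smin(N)^{1/2}\,Y^{-1/2}\preceq M\preceq\smax(N)^{1/2}\,Y^{-1/2}.
\end{equation}
If $B\ge d$, then $\gamma_i=0$ and $G$ is invertible. The matrix $G^\top(GD_\theta G^\top)^{-1/2}G$ solves $MD_\theta M=G^\top G$, so $k_i\asymp\theta_i^{-1/2}$, as claimed.

If $B<d$, put $H=(Z^\top Z)^{1/2}$ and
\[
M=Z^\top(Z\Gamma Z^\top)^{-1/2}Z=H(H\Gamma H)^{-1/2}H.
\]
Then $k_i=\frac2d\E\,x_i^\top Mx_i$ and $M\Gamma M=H^2$. Since $Z$ is independent of $X$, \eqref{eq:sandwich} gives $k_i\asymp\E\,x_i^\top\Gamma^{-1/2}x_i$. Let $y$ be a unit eigenvector of $\Gamma_i$ for $\gamma_i$. From
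\[
\gamma_iI+\theta_ix_ix_i^\top\preceq\Gamma\preceq\Gamma_i+\theta_i|x_i|^2I
\]
we obtain
\begin{equation}\label{eq:pointwise}
|\Gamma^{-1/2}x_i|\le\frac{|x_i|}{\sqrt{\gamma_i+\theta_i|x_i|^2}}\le\frac{\max(1,|x_i|)}{\sqrt{\gamma_i+\theta_i}},\qquad
x_i^\top\Gamma^{-1/2}x_i\ge\frac{\langle x_i,y\rangle^2}{\max(1,|x_i|)\sqrt{\gamma_i+\theta_i}}.
\end{equation}
The vector $x_i$ is independent of $(\gamma_i,y)$, so averaging over it proves \eqref{eq:twosided}. The bounds in (a) follow, using $0\le\gamma_i\le\|\theta\|_\infty\|X\|_F^2$.

\emph{The boundary.} Let $Y$ be an $n\times B$ standard Gaussian matrix with $n\ge B$. Each diagonal entry of $(Y^\top Y)^{-1}$ is the inverse squared distance of one column from the span of the others. It has the law of $1/\chi^2_{n-B+1}$. The largest of these entries is within a factor $B$ of $\smin(Y)^{-2}$. Therefore
\begin{equation}\label{eq:inverse}
\E\,\smin(Y)^{-1}<\infty\quad\Longleftrightarrow\quad n\ge B+1.
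\end{equation}

In the situation of (b), this gives $\E\gamma_i^{-1/2}=\infty$. By \eqref{eq:twosided} and monotone convergence, $k_i(\theta+2b\mathbf1)\to\infty$ as $b\downarrow0$. Monotonicity of $k_i$ gives
\[
\Phi(\theta+b'\mathbf1+b\,\mathbf e_i)-\Phi(\theta+b'\mathbf1)\ge b\,k_i(\theta+2b\mathbf1)\qquad(0<b'\le b).
\]
Let $b'\downarrow0$, divide by $b$, and let $b\downarrow0$. This proves (b).

In the situation of (c), we have $B<d$, and $\Gamma$ is invertible almost surely. Near $\theta$, either the $i$-th coordinate is bounded below or $B+1$ other coordinates are. In both cases \eqref{eq:sandwich}, \eqref{eq:pointwise} and \eqref{eq:inverse} give an integrable bound on $x_i^\top Mx_i$ that is uniform near $\theta$. So $\frac2d\E\,x_i^\top Mx_i$ is finite and continuous up to these boundary points, and it equals the one-sided derivative $k_i$ there. Likewise $k_0=\frac2d\E\tr M$ is finite.

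\emph{The sum rule.} For $w>0$ put $J=(\Gamma+w^2H^{-2})^{-1}$, so that $M=\frac2\pi\int_0^\infty J\,dw$. Conditionally on $Z$, Gaussian integration by parts in $x_i$ gives
\begin{equation}\label{eq:stein}
\E\tr J-\E\,x_i^\top Jx_i=\theta_i\,\E\big[(\tr J)\,x_i^\top Jx_i+x_i^\top J^2x_i\big].
\end{equation}
Integrating over $w$ and $Z$ shows that $k_0-k_i$ is zero if $\theta_i=0$ and positive if $\theta_i>0$.

Summed over $i$, the right side of \eqref{eq:stein} is $\E[\tr J\,\tr(J\Gamma)+\tr(J\Gamma J)]$. Let $H\Gamma H$ have eigenvalues $\nu_1^2,\dots,\nu_B^2$ with orthonormal eigenvectors $y_q$, and put $h_q=|Hy_q|^2$. Then
\[
\tr J=\sum_q\frac{h_q}{\nu_q^2+w^2},\qquad
\tr(J\Gamma)=\sum_p\frac{\nu_p^2}{\nu_p^2+w^2},\qquad
\tr(J\Gamma J)=\sum_q\frac{h_q\nu_q^2}{(\nu_q^2+w^2)^2}.
\]
Since
\[
\frac2\pi\int_0^\infty\frac{\nu_p^2\,dw}{(\nu_p^2+w^2)(\nu_q^2+w^2)}=\frac{\nu_p}{\nu_q(\nu_p+\nu_q)},
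\]
we obtain
\[
\sum_{i=1}^d(k_0-k_i)=\frac2d\,\E\sum_q\frac{h_q}{\nu_q}\Big(1+\sum_{p\ne q}\frac{\nu_p}{\nu_p+\nu_q}\Big),
\qquad k_0=\frac2d\,\E\sum_q\frac{h_q}{\nu_q}.
\]
The factor in large parentheses lies in $[1,B]$, which proves \eqref{eq:sumrule}.
\end{proof}

\section{Proof of the mini-batch flow}\label{app:flow}

The law of $G$ is invariant under transposition and under orthogonal maps on either side. Hence $K(\Pi W\Pi^\top)=\Pi K(W)\Pi^\top$ for orthogonal $\Pi$. Taking diagonal sign matrices for $\Pi$ and using \eqref{eq:ki} gives $K(D_\theta)=\diag(k_1(\theta),\dots,k_d(\theta))$.

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Put $\mathcal E=E/s$, $\Omega=\Sign(GV^\top)$ and $\chi^2=\|X\|_F^2+\|Z\|_F^2$. Conditionally on $X$, the matrix $R/s$ is a standard Gaussian shifted by $\mathcal EX$. Since $\Sign$ ignores positive factors,
\begin{equation}\label{eq:tilt}
\dot U=s\,\E\Big[\Omega\,\exp\Big(\langle G,\mathcal E\rangle-\tfrac12\|\mathcal EX\|_F^2\Big)\Big].
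\end{equation}
To compute the linear term, replace $G$ by $\Pi G$ for an independent Haar orthogonal $\Pi$. This replaces $\Omega$ by $\Pi\Omega$. The identity $\E[\Pi\langle\Pi,Y\rangle]=Y/d$ then gives
\begin{equation}\label{eq:linear}
\E[\Omega\langle G,E\rangle]=\tfrac1d\,E\;\E[G^\top\Omega]=\tfrac12E\,K(V^\top V)V^\top.
\end{equation}

(i) The matrix $\Omega$ is odd in $Z$. We may thus replace the exponential in \eqref{eq:tilt} by
\[
\sinh(\langle G,\mathcal E\rangle)\,e^{-\|\mathcal EX\|_F^2/2}=:\langle G,\mathcal E\rangle\,\Xi.
\]
We have $0\le\log(\sinh y/y)\le\log\cosh y\le\min(|y|,y^2/2)$ and $\|G\|_F\le\chi^2/2$. With $\epsilon\le1/4$, these give
\begin{equation}\label{eq:xi}
|\Xi-1|\le|\log\Xi|\max(1,\Xi)\le\epsilon^2(\chi^2+\chi^4)e^{\chi^2/8}.
\end{equation}
Since $\Omega$ is bounded, (i) follows for $U$.

(ii) Flipping row $j$ of both $X$ and $Z$ conjugates the update by the corresponding diagonal sign matrix. So the expected update is diagonal. Flipping row $j$ of $Z$ alone flips row $j$ of $G$ and of $\Omega$. Averaging the $(i,i)$ entry of \eqref{eq:tilt} over these flips replaces the exponential by
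\[
\sinh(\mathcal E_{ii}G_{ii})\prod_{j\ne i}\cosh(\mathcal E_{jj}G_{jj})\,e^{-\|\mathcal EX\|_F^2/2}=:\mathcal E_{ii}G_{ii}\,\Xi.
\]
This $\Xi$ also satisfies \eqref{eq:xi}. By \eqref{eq:linear}, $\E[\Omega_{ii}G_{ii}]=\frac12v_ik_i(v^2)$. The matrix $\Omega$ depends only on $(X,Z)/\chi$, which is independent of $\chi$. Therefore
\[
\big|\dot u_i-\tfrac12e_iv_ik_i(v^2)\big|\le C\epsilon^2|e_i|\,\E|\Omega_{ii}|.
\]
It remains to show that $\E|\Omega_{ii}|\le Cv_ik_i(v^2)$. If $B\ge d$, this holds because $|\Omega_{ii}|\le1$ and $v_ik_i(v^2)\asymp1$. If $B<d$, then $\Omega^\top\Omega$ is the projection onto the column space of $D_vX$. With $\Gamma=X^\top D_v^2X$, this gives
\[
|\Omega_{ii}|\le(\Omega^\top\Omega)_{ii}^{1/2}=v_i|\Gamma^{-1/2}x_i|,
\]
and \eqref{eq:twosided} applies.

For $V$, formula \eqref{eq:tilt} and the bounds on $\Xi$ hold with $\Omega=\Sign(U^\top G)$. The remaining steps follow by transposing, since $G^\top$ has the law of $G$.
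\end{proof}

\begin{lemma}[Small learning rates]\label{lem:discrete}
The vector field of \eqref{eq:flow} is locally Lipschitz where $U,V$ are invertible and $s>0$. In the setting of Theorem~\ref{thm:noiseless}, it is locally Lipschitz where $U,V$ are invertible and close to a positive diagonal pair with $E\ne0$. If a solution stays in such a region on $[0,\bar\tau]$, then the iterates \eqref{eq:muon} from the same initial point satisfy
\[
\max_{n\eta\le\bar\tau}\|(U_n,V_n)-(U,V)(n\eta)\|\to0\quad\text{in probability as }\eta\to0.
\]
\end{lemma}
\begin{proof}
In the first case, $(R,VX)$ and $(U^\top R,X)$ are nondegenerate Gaussians whose covariances are smooth in $(U,V)$. The expectation of a bounded function of them is smooth. In the second case, each update is an outer product of two normalized vectors. By \eqref{eq:flat}, these vectors have length at least $c|x|$ before normalization, locally uniformly in $(U,V)$.

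The iterates are an Euler scheme plus a martingale with increments $O(\eta)$. By Doob's inequality, the maximum of this martingale over $n\le\bar\tau/\eta$ has second moment $O(\eta)$. Gr\"onwall's inequality, applied until the iterates leave a fixed tube around the solution, gives the claim.
\end{proof}

\section{Proof of the learning times}\label{app:main}

We first show that the learning times of \eqref{eq:modes} are stable under two kinds of perturbation. One will account for finite noise and the other for misalignment.

\begin{lemma}\label{lem:stable}
Consider a sequence of locally Lipschitz curves $\theta:[0,\ell^2]\to(0,\infty)^d$, with $\ell\to\infty$ and $\varepsilon\to0$ along the sequence. Suppose that almost everywhere
\[
\dot\theta_i=\rho_i(t)\,\theta_ik_i(\theta)\,(\mu_i(t)-\theta_i),\qquad|\rho_i(t)-1|+|\mu_i(t)-\lambda_i|\le\varepsilon.
\]
Suppose also that $\log\theta_i(0)=-\ell+o(\ell)$ and $\theta_i(0)\le C_0\theta_1(0)$ for all $i$. Fix $a\in(0,1/2)$. Then, for a constant $C=C(a,d,B,\Lambda,C_0)$, eventually
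\[
t_j(1-a)\le C\quad(j\le m),\qquad t_j(1-a)-t_j(a)\le C\quad(j\le r).
\]
Moreover, $t_j(a)/\ell\to T_j$ for $m<j\le r$.
\end{lemma}

\begin{proof}
All statements refer to sufficiently late terms of the sequence. We have $\theta_i\le\max(\theta_i(0),\lambda_i+\varepsilon)$, so $k_i\ge c$ throughout. For $j\le r$ and any fixed level below $\lambda_j$, the quantity $\log\theta_j$ thus grows at a rate bounded below until $\theta_j$ reaches that level. Afterwards $\theta_j$ never drops below the level. In particular $t_j(1-a)-t_j(a)\le C$ and $t_j(1-a)=O(\ell)$.

\emph{Step 1: leaving the origin.} Put $S=\sum_{i\le r}\theta_i/\lambda_i$ and $N=\sum_{i>r}\theta_i$. Fix $\zeta\in(0,1/2)$, and let $t_\zeta$ be the first time at which $S=\zeta$. Before $t_\zeta$,
\begin{equation}\label{eq:early}
1-\zeta-o(1)\le\frac{\dot\theta_i}{\lambda_i\theta_ik_i(\theta)}\le1+o(1)\qquad(i\le r).
\end{equation}
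Initially $N\le C_1S$ for a constant $C_1>0$. While $N\le2C_1S$, Lemma~\ref{lem:rates}(a) gives $\dot S\ge c\sqrt S$ and $\dot N\le C\varepsilon\sqrt N\le C\varepsilon\dot S$. Hence $N\le C_1S(0)+C\varepsilon S$, and the condition $N\le2C_1S$ persists up to $t_\zeta$. It follows that $t_\zeta\le C$. It also follows that $N/S=o(1)$ from the time at which $S=\ell S(0)$ until $t_\zeta$.

\emph{Step 2: the escape direction.} Define $\hat\theta\in\Delta$ by $\hat\theta_i=\theta_i/S$ for $i\le r$, and let
\[
\KL=\sum_{i\le m}\frac{\theta_i^*}{\lambda_i}\log\frac{\theta_i^*}{\hat\theta_i}.
\]
This is the relative entropy between the probability vectors $(\theta_i^*/\lambda_i)_{i\le r}$ and $(\hat\theta_i/\lambda_i)_{i\le r}$. Euler's identity reads $\langle\theta,\nabla\Phi(\theta)\rangle=\Phi(\theta)/2$. By concavity, for $b>0$,
\[
\sqrt b\,\Phi_*=\Phi(b\theta^*)\le\tfrac12\Phi(\theta)+b\langle\theta^*,\nabla\Phi(\theta)\rangle.
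\]
The choice $\sqrt b=\Phi(\theta)/\Phi_*$ gives $\langle\theta^*,\nabla\Phi(\theta)\rangle\ge\Phi_*^2/(2\Phi(\theta))$. By \eqref{eq:early}, we also have $\dot S\le(1+o(1))\Phi(\theta)/2$. Therefore
\begin{equation}\label{eq:kl}
\frac{d\,\KL}{d\log S}=1-\frac S{\dot S}\sum_{i\le m}\frac{\theta_i^*}{\lambda_i}\frac{\dot\theta_i}{\theta_i}
\le1-(1-\zeta-o(1))\frac{\Phi_*^2}{\Phi(\theta/S)^2}.
\end{equation}

Fix $\delta\in(0,1/2)$. The set $\{\hat\theta\in\Delta:\KL\ge\delta\}$ is compact and excludes $\theta^*$, so on it $\Phi$ is bounded by a constant smaller than $\Phi_*$. Once $S\ge\ell S(0)$, Step 1 gives $\Phi(\theta/S)=\Phi(\hat\theta)+o(1)$. We can therefore choose $\zeta\le\delta$ so that, from then until $t_\zeta$, the right side of \eqref{eq:kl} is at most $-c_\delta<0$ whenever $\KL\ge\delta$.

When $S=\ell S(0)$ we have $\KL=o(\ell)$, because the first $r$ coordinates have increased. Hence there is a time $t'<t_\zeta$ with
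\[
\log S(t')=-\ell+o(\ell),\qquad\KL\le\delta\ \text{ on }[t',t_\zeta].
\]
Bounded relative entropy implies $\hat\theta_i\ge c$ for $i\le m$. So $\theta_i(t_\zeta)\ge c\zeta$ for these modes. Taking $\delta=1/4$ proves $t_j(1-a)\le C$ for $j\le m$.

\emph{Step 3: the weak modes at escape.} Let $m<j\le r$. Then $m>B$, so $\nabla\Phi$ is continuous at $\theta^*$. On $[t',t_\zeta]$, Pinsker's inequality gives $|\theta/S-\theta^*|\le C\sqrt\delta+o(1)$. By \eqref{eq:early} and homogeneity,
\[
\frac{d\log\theta_j}{d\log S}=(1+O(\zeta)+o(1))\frac{\lambda_jk_j(\theta/S)}{\sum_{i\le r}\hat\theta_ik_i(\theta/S)}.
\]
At $\theta^*$, the last fraction equals $2\lambda_jk_0(\theta^*)/\Phi_*=\lambda_j/\lambda_*$. Also $\log\theta_j(t')=-\ell+o(\ell)$, since $\theta_j(0)\le\theta_j(t')\le\lambda_jS(t')$. Integrating gives
\begin{equation}\label{eq:headstart}
\limsup\Big|\frac{\log\theta_j(t_\zeta)}\ell+1-\frac{\lambda_j}{\lambda_*}\Big|\le\omega(\delta),
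\qquad\text{where }\omega(\delta)\to0\text{ as }\delta\to0.
\end{equation}

\emph{Step 4: the plateaus.} Take any subsequence along which $t_j(1/2)/\ell$ converges for every $j\le r$, and call the limits $T_j'$. Then $T_j'=0$ for $j\le m$, and the limits are the same at every fixed level in $(0,1)$. For $T>0$ different from all $T_j'$, it follows that $\theta(T\ell)\to\vartheta(T)$. Here $\vartheta_j(T)=\lambda_j\mathbf1\{T>T_j'\}$ for $j\le r$, and $\vartheta_j(T)=0$ for $j>r$.

Let $m<j\le r$. After $t_\zeta$, the first $m>B$ coordinates are bounded below. So $\theta$ stays in a compact set, depending only on $\delta$, on which $\nabla\Phi$ is continuous. Integrate $\dot\theta_j/\theta_j$ from $t_\zeta$ to $t_j(1/2)$ and divide by $\ell$. Bounded convergence gives
\[
-\lim\frac{\log\theta_j(t_\zeta)}\ell=\lambda_j\int_0^{T_j'}k_0(\vartheta(T))\,dT.
\]
The right side does not depend on $\delta$. Letting $\delta\to0$ in \eqref{eq:headstart} yields
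\begin{equation}\label{eq:clock}
\int_0^{T_j'}k_0(\vartheta(T))\,dT=\frac1{\lambda_j}-\frac1{\lambda_*}.
\end{equation}
The integrand is positive, so $T_j'$ is nondecreasing in $j$. Hence $\vartheta(T)=\lambda^{(j)}$ on $(T_j',T_{j+1}')$ for $m\le j<r$. Taking differences in \eqref{eq:clock} gives the recursion \eqref{eq:times}. Thus $T_j'=T_j$ along every such subsequence, which proves convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove the conclusions, with a common constant $C$, along every sequence with $\alpha\to0$ and $\sigma\to\infty$. Put $\ell=\log(1/\alpha)$.

By Theorem~\ref{thm:flow}(ii) and Lemma~\ref{lem:discrete}, the solution is unique and diagonal. Each $\dot e_i$ is $-e_i$ times a positive, locally bounded factor. So $e_i$ keeps its sign and $|e_i|$ decreases. In particular $\|E\|_F/s=O(1/\sigma)$ at all times, for both noise levels. The error factors in Theorem~\ref{thm:flow}(ii) thus lie in $[e^{-\varepsilon_1},e^{\varepsilon_1}]$ with $\varepsilon_1=O(\sigma^{-2})$.

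For $i\le r$, both $u_i$ and $v_i$ increase, and their product stays below $\lambda_i$. For $i>r$, both decrease, and Lemma~\ref{lem:rates}(a) gives
\begin{equation}\label{eq:null}
|\dot u_i/u_i|+|\dot v_i/v_i|\le C(u_i+v_i)\le C\sqrt\alpha.
\end{equation}
The solution therefore exists and stays positive for all $t\ge0$.

Put $b=3\varepsilon_1+\alpha^{1/4}$. We claim that $\max_i|\log(u_i/v_i)|<b$ on $[0,\ell^2]$. Suppose not, and consider the first time at which the maximum equals $b$. By \eqref{eq:null}, it is attained at some $i\le r$. The two signs are symmetric, so assume $u_i=e^bv_i$. Since $v^2\ge e^{-2b}u^2$ coordinatewise, monotonicity and homogeneity give $k_i(v^2)\le e^bk_i(u^2)$. Hence
\[
\frac d{dt}\log\frac{u_i}{v_i}\le\tfrac12e_i\,k_i(u^2)\big(e^{\varepsilon_1}-e^{b-\varepsilon_1}\big)<0,
\]
which contradicts the choice of the time.

So $u^2$ and $v^2$ are within a factor $e^b$ of $\theta$ in every coordinate. By Lemma~\ref{lem:rates}(a), $k_i(u^2)$ and $k_i(v^2)$ are within a factor $e^{b/2}$ of $k_i(\theta)$. Consequently
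\[
\dot\theta_i=\dot u_iv_i+u_i\dot v_i=\rho_i\,\theta_ik_i(\theta)(\lambda_i-\theta_i),\qquad|\log\rho_i|\le\varepsilon_1+\tfrac32b\to0.
\]
Lemma~\ref{lem:stable} applies with $\mu_i=\lambda_i$.
\end{proof}

\section{Unaligned initialization}\label{app:unaligned}

\begin{proof}[Proof of Theorem~\ref{thm:unaligned}]
The map $K$ is the gradient of $W\mapsto\frac4d\E\|Z(W^{1/2}X)^\top\|_*$, where $\|\cdot\|_*$ is the nuclear norm. This is the integral of a fixed function of polynomial growth against a Gaussian density with covariance $W$. So $K$ is real analytic on positive definite matrices. By uniqueness, \eqref{eq:limit} preserves $V=U^\top$, and $W=UU^\top$ solves
\begin{equation}\label{eq:W}
\dot W=\tfrac12\big(E\,K(W)W+WK(W)E\big),\qquad E=\Lambda-W.
\end{equation}

By Rellich's theorem \citep[Ch.~II, \S6]{kato}, an analytic curve of symmetric matrices has analytic eigenvalues and analytic orthonormal eigenvectors. Two eigenvalue branches are either identical or meet at isolated times, which we call crossings. Between crossings, label the branches so that $\theta_1\ge\dots\ge\theta_d$, with eigenvectors $p_i$. Put
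\[
\Lambda_{ij}=p_i^\top\Lambda p_j,\qquad\mu_i=\Lambda_{ii}\in[0,\lambda_1],\qquad\psi_i=\theta_ik_i(\theta).
\]
In this basis, \eqref{eq:W} reads
\begin{equation}\label{eq:eigen}
\dot\theta_i=\psi_i(\mu_i-\theta_i),\qquad
(\theta_i-\theta_j)\,p_j^\top\dot p_i=\tfrac12(\psi_i+\psi_j)\Lambda_{ij}\quad(i\ne j).
\end{equation}
Thus $-C\theta_i^{3/2}\le\dot\theta_i\le C\theta_i^{1/2}$, and the solution exists and is positive definite for all time. Identical branches have $\Lambda_{ij}=0$ and $\mu_i=\mu_j$.

\emph{Step 1: alignment never decreases.} Let $F_n=\sum_{i\le n}\mu_i$. Between crossings, \eqref{eq:eigen} and the antisymmetry of $p_j^\top\dot p_i$ give
\begin{equation}\label{eq:sort}
\dot F_n=\sum_{i\le n<j}\frac{\psi_i+\psi_j}{\theta_i-\theta_j}\Lambda_{ij}^2\ge\sum_{i\le n<j}k_i(\theta)\Lambda_{ij}^2,
\end{equation}
where identical branches contribute zero. Branches that meet at a crossing have the same $\psi_i$ there. Just afterwards they are ordered by their derivatives, hence by their $\mu_i$. So relabeling at a crossing cannot decrease $F_n$. Thus $F_n$ is nondecreasing. By Ky Fan's maximum principle, $F_n\le\lambda_1+\dots+\lambda_n$.

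\emph{Step 2: alignment is reached near the origin.} The curve $t\mapsto W(\sqrt\alpha\,t)/\alpha$ starts at $AA^\top$ and solves \eqref{eq:W} with $E=\Lambda-\alpha W$. Consider this equation at $\alpha=0$. The computations above remain valid, now with $\dot\theta_i=\psi_i\mu_i$. The solution is global and satisfies $\theta_1\le C(1+t)^2$, so $k_i\ge c/(1+t)$.

Each $F_n$ converges, so $\mu_i$ tends to a limit $\bar\mu_i$. Summing \eqref{eq:sort} over $n$ gives
\[
\int_0^\infty\frac1{1+t}\sum_{i<j}\Lambda_{ij}^2\,dt<\infty.
\]
The off-diagonal entries therefore vanish along a sequence of times, and $\bar\mu$ is a permutation of $\lambda$. Suppose that $\bar\mu_i<\bar\mu_{i+1}$ for some $i$. Since $k_i\le k_{i+1}$ and $\mu_i\ge0$, for large $t$ we would have
\[
\frac d{dt}\log\frac{\theta_i}{\theta_{i+1}}\le k_{i+1}(\mu_i-\mu_{i+1})\le-\frac c{1+t}.
\]
This contradicts $\theta_i\ge\theta_{i+1}$. Hence $\bar\mu=\lambda$.

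\emph{Step 3: positive $\alpha$.} Given $\varepsilon>0$, choose a time $\bar t$ of the flow in Step 2 that is not a crossing and at which $\max_i|\mu_i-\lambda_i|\le\varepsilon$. At $\bar t$, the compression of $\Lambda$ to each eigenspace is a multiple of the identity. So the $\mu_i$ computed from any sorted eigenbasis of a nearby matrix are close to those at $\bar t$. By continuous dependence on $\alpha$, the original flow has $\max_i|\mu_i-\lambda_i|\le2\varepsilon$ at time $\sqrt\alpha\,\bar t$ for all small $\alpha$. Step 1 then gives $\max_i|\mu_i-\lambda_i|\le2d\varepsilon$ at all later times.

Let $\varepsilon\to0$ with $\alpha$, slowly enough that this conclusion holds and $\bar t\le\ell=\log(1/\alpha)$. At time $\sqrt\alpha\,\bar t=o(1)$, the bounds on $\dot\theta_i$ give $c\alpha\le\theta_i\le C\alpha\ell^2$. Starting from this time, Lemma~\ref{lem:stable} applies to \eqref{eq:eigen} with $\rho_i=1$ and $C_0=1$.
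\end{proof}

\section{Sampling noise alone}\label{app:noiseless}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
A prime denotes $d/d\tau$, and $\odot$ is the entrywise product. For nonzero vectors, $\Sign(yz^\top)=yz^\top/(|y||z|)$. By sign symmetry the flow is diagonal, with $u_n'=e_nv_nf_n$ and $v_n'=e_nu_nh_n$, where
\[
f_n=\E\frac{x_n^2}{|e\odot x|\,|v\odot x|}\asymp\frac1{|e||v|},\qquad
h_n=\E\frac{x_n^2}{|e\odot u\odot x|\,|x|}\asymp\frac1{|e\odot u|}.
\]
The comparisons follow from \eqref{eq:flat}, which also gives $f_j\le\beta f_i$ and $h_j\le\beta h_i$. Every coordinate moves at speed at most one.

While $\theta_i\le a\lambda_i$, the rates $f_n,h_n$ are bounded for fixed $\alpha$, and every $e_n$ keeps its sign. The coordinates with $n\le r$ increase. Those with $n>r$ decrease and stay positive. Moreover,
\[
(\log\theta_i)'\ge2e_i\sqrt{f_ih_i}\ge c_a/(1+\tau).
\]
So $\theta_i$ reaches $a\lambda_i$ in finite time.

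Fix $b\in(0,\lambda_r/2)$ with $q:=\beta\lambda_j/(\lambda_i-b)<1$. We may assume $a\lambda_i>b$. By the speed bound, there is $\tau_0>0$, independent of small $\alpha$, such that all $\theta_n\le b$ on $[0,\tau_0]$. On this interval,
\[
|e|\asymp1,\qquad|v|\asymp\sum_{n\le r}v_n,\qquad|e\odot u|\asymp\sum_{n\le r}u_n.
\]
Both sums therefore have derivative $\asymp1$, and $f_i\asymp h_i\asymp1/(\sqrt\alpha+\tau)$. The ratio $u_i/v_i$ starts at one and satisfies $(u_i/v_i)'=e_i(f_i-(u_i/v_i)^2h_i)$, so it remains $\asymp1$. Hence
\begin{equation}\label{eq:both}
\min\{(\log u_i)',(\log v_i)'\}\ge\frac c{\sqrt\alpha+\tau}\qquad\text{on }[0,\tau_0].
\end{equation}

Let $\omega=\max(u_j/u_i,\,v_j/v_i)$. If the first ratio attains the maximum, then $v_j/u_j\le v_i/u_i$, and so
\[
(\log u_j)'=e_jf_j\frac{v_j}{u_j}\le\frac{\beta\lambda_j}{e_i}(\log u_i)'.
\]
If the second ratio attains it, the same holds with $u$ and $v$ exchanged. While $\theta_i\le b$, we thus have almost everywhere
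\[
(\log\omega)'\le-(1-q)\min\{(\log u_i)',(\log v_i)'\}\le0.
\]
By \eqref{eq:both}, $\omega\le C\alpha^{c}$ when $\theta_i$ reaches $b$, with $c$ independent of $a$. While $b\le\theta_i\le a\lambda_i$, the same comparison gives $(\log\omega)'\le(\log\theta_i)'/(1-a)$. So when $\theta_i$ reaches $a\lambda_i$,
\[
\theta_j\le\omega^2\lambda_i\le C\,(\lambda_i/b)^{2/(1-a)}\,\alpha^{2c}.
\]
Since $\theta_j$ is increasing, this bound also holds at all earlier times.
\end{proof}

\end{document}
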